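# CONVEX POLYNOMIAL AND ANALYTIC MULTIOBJECTIVE PROGRAMS HAVE LINEAR APPROXIMATIONS OF POLYLOGARITHMIC SIZE

Claude

*Autonomous unpublished manuscript*

2020 Mathematics Subject Classification: 90C29, 90C25, 90C05, 52A27.

Keywords and phrases: multiobjective program, minimal efficient solution, extended formulation, nonnegative rank.

**Abstract**

We show that a multiobjective program in $n$ variables with convex polynomial data, a Slater point and coercive objectives can be replaced, within $\varepsilon$ and for all weights at once, by one linear multiobjective program with auxiliary variables and $O(\log^2(1/\varepsilon))$ inequalities. For convex real analytic data, $O(\log^{2n+3}(1/\varepsilon))$ inequalities suffice. The constants depend on the program. The feasible set may be unbounded, and no curvature condition is needed. The first bound is optimal up to one logarithmic factor, the exponent in the second must grow linearly with $n$, and no polylogarithmic bound holds for all $C^\infty$ data.

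## 1. Introduction

We are concerned with the multiobjective program

$$\min_{x\in R^n} f(x)\quad\text{s.t.}\quad g(x)\le 0,\tag{1.1}$$

where $f=(f_1,\dots,f_p)^T$ and $g=(g_1,\dots,g_m)^T$ have convex components. Write $\Omega$ for the feasible set, $e$ for the vector of ones, $\Lambda^+$ for the simplex of weights and $|\cdot|$ for the maximum norm.

Lin, Zhu and Sheng [12] minimized $\lambda^Tf(x)$ jointly over $x\in\Omega$ and $\lambda\in\Lambda^+$. This notion of a minimal weak efficient solution is traced to the work of Ecker et al. [7] and Armand [1] on linear multiobjective programs. The homotopy of [12] finds a K-K-T point of the joint problem, and Chang, Su and Wang [5] replaced its boundedness assumption by coercivity. In the linear case, one polyhedron describes the solutions for all weights at once. We ask whether a small polyhedron can do the same for (1.1).

**Definition 1.1.** A *linear $\varepsilon$-approximation of size $N$* of (1.1) is a program

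$$\min\ y\quad\text{s.t.}\quad (x,y,z)\in\Pi,\tag{1.2}$$

where $y\in R^p$, the variables $z$ are auxiliary, and $\Pi$ is given by linear equations and $N$ linear inequalities, such that:

(a) every $(x,y,z)\in\Pi$ has $x\in\Omega$ and $f(x)\le y$;

(b) for every $x\in\Omega$ some $(x',y,z)\in\Pi$ has $y\le f(x)+\varepsilon e$, and also $|x'-x|\le\varepsilon$ if $x$ is weakly efficient.

The weighted optimal values of (1.1) and (1.2) then differ by at most $\varepsilon$ for every $\lambda\in\Lambda^+$. Every weakly efficient solution of (1.2) is $\varepsilon$-weakly efficient for (1.1), and every minimal one solves the joint problem of [5, 12] within $\varepsilon$.

Approximating a convex function by supporting hyperplanes, as in [6] or in the algorithms of [13], generally takes on the order of $\varepsilon^{-n/2}$ of them. Ben-Tal and Nemirovski [3] showed that auxiliary variables reduce the size to $O(\log(1/\varepsilon))$ for second-order cones. Ye and Xie [19] obtained polylogarithmic size for the exponential cone. Scheiderer found second-order cone representations of closed convex semialgebraic sets in the plane [16]. Sharpening a theorem of Helton and Nie [10], he also found them for compact convex semialgebraic sets with Nash-smooth boundary of strictly positive curvature [17]. By [3], these sets have approximations of size $O(\log(1/\varepsilon))$. We know of no polylogarithmic bound for general convex polynomials in several variables, whose Hessians may degenerate along curved sets.

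In this paper we obtain size $O(\log^2(1/\varepsilon))$ for all convex polynomial data and $O(\log^{2n+3}(1/\varepsilon))$ for all convex real analytic data. We assume only a Slater point and the coercivity condition of [5] (Theorem 2.8). The underlying result concerns a single convex function (Theorem 2.6), and it also covers every convex body with real analytic boundary. Theorem 2.9 gives lower bounds. The upper bounds assert the existence of programs with real coefficients; we make no claim about the time needed to construct them.

Several tools are borrowed. The link between linear programs and nonnegative factorizations is due to Yannakakis [18]. The choice of a basis of maximal volume and the counting argument follow [8, 15]. The doubling property of Lemma 2.2 goes back to Bruna, Nagel and Wainger [4], and normalizing the sections of a convex function is standard for the Monge–Ampère equation [9]. Our sum over scales is modelled on [3]. Absorbing small errors in a constant appears in [16], and absorbing them in a Hamming distance appears in [11]. The new step is to follow the changing shape of the sections through all scales with boundedly many states, while a real and a 2-adic penalty pay for the information that is forgotten.

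## 2. Main Results

We use the following assumptions.

($A_1$) Some $x^0$ has $g(x^0)<0$.

($A_2$) All $f_i$ and $g_i$ are convex and real analytic on $R^n$.

($A_3$) For some $\eta\in\Omega$ and all $i$, $(x-\eta)^T\nabla f_i(x)\to+\infty$ as $|x|\to\infty$ in $\Omega$.

Let $B=[-1,1]^n$. Logarithms are to base 2, and $|\alpha|$ is the degree of a multi-index $\alpha$. A *lifted polyhedron of size $N$* is a linear image of a set given by linear equations and $N$ linear inequalities. An *$\varepsilon$-model* of a convex function $h$ on a set $X$ is a lifted polyhedron that lies in $\{(x,t):x\in X,\ t\ge h(x)\}$ and contains $\{(x,t):x\in X,\ t\ge h(x)+\varepsilon\}$.

A *kernel* is a real function of $(x,y)\in X\times X$, and a *rectangle* is a product of two subsets of $X$. The *nonnegative rank* of a kernel is the least $r$ for which it equals $\xi(x)^T\zeta(y)$ with $\xi,\zeta\in R^r_+$. The kernel of interest is

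$$D(x,y)=D_h(x,y)=h(x)-h(y)-\nabla h(y)^T(x-y).$$

**Lemma 2.1.** *Let $X\subset R^n$ be a parallelepiped and let $h$ be convex and $C^1$ near $X$. Suppose that $D$ is within $\epsilon$ of a kernel of nonnegative rank $r$ on $X\times X$, and put $s=r+n+2$. Then $h$ has a $2s\epsilon$-model on $X$ of size $O(s)$.*

**Proof.** Write the kernel as $\xi(x)^T\zeta(y)$, where we may take $\xi$ and $\zeta$ bounded. The affine functions

$$L_y(x,t,z)=t-h(y)-\nabla h(y)^T(x-y)-z^T\zeta(y),\qquad y\in X,$$

form a bounded set in a space of dimension $s$. Choose among them a basis $(L_{y_l})$ of their span whose absolute determinant is at least half the supremum. By Cramer's rule, each $L_y$ is a combination of this basis with coefficients in $[-2,2]$.

The system $x\in X$, $z\ge0$, $|L_{y_l}(x,t,z)|\le\epsilon$ for all $l$, is satisfied by $(x,h(x),\xi(x))$. Every solution has $|L_x(x,t,z)|\le2s\epsilon$, hence $t\ge h(x)-2s\epsilon$. The pairs $(x,t')$ with $t'\ge t+2s\epsilon$ for some solution $(x,t,z)$ form the model. □

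In Lemmas 2.2–2.5, $h$ is of one of two types.

(P) $h$ is a strictly convex polynomial of degree at most $d$. Constants depend only on $n$ and $d$, and $W=R^n$.

(An) $h$ is strictly convex and real analytic on an open convex set containing a compact box $W$, and $Q$ is a box in the interior of $W$. Constants depend on $h$, $W$ and $Q$.

**Lemma 2.2.** *There are constants $k,C$ such that*

$$D(y+ts,y)\le C|t|^kD(y+s,y)\qquad(|t|\ge1),\tag{2.1}$$

$$D(x,y)\le CD(y,x),\qquad D(x,z)\le C\big(D(x,y)+D(y,z)\big).\tag{2.2}$$

*In case* (An) *these hold for points of $W$ within a fixed small distance of one another, and such points also satisfy $D(x,y)\ge|x-y|^k/C$.*

**Proof.** Consider the convex polynomials $\pi(t)=\sum_{i=2}^k\pi_it^i$ on $R$ with $\sum|\pi_i|=1$. They form a compact set. Each has $\pi(1)>0$, since otherwise it would vanish on $[0,1]$. So $\pi(1)$ is bounded below by a positive constant, which gives (2.1) in case (P), with $k=d$.

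In case (An), let $y$ range over a compact neighbourhood of $W$ and let $|w|=1$. The Taylor coefficients $\pi_i$ of $\tau\mapsto D(y+\tau w,y)$ do not all vanish. By compactness there is a $k$ such that $\sum_{i=2}^k|\pi_i|$ is bounded below by a positive constant. Put $\rho(\tau)=\sum_{i=2}^k|\pi_i|\tau^i$, so that $\rho(\tau)\ge\tau^k/C$ for $0<\tau\le1$.

We claim that $D(y+\tau w,y)$ is within constant factors of $\rho(\tau)$ for small $\tau>0$. The upper bound is Taylor's formula. Suppose that the ratio tends to $0$ along a sequence of triples $(y,w,\tau)$ with $\tau\to0$. A subsequence of the functions $t\mapsto D(y+t\tau w,y)/\rho(\tau)$ then converges to one of the polynomials $\pi$ above, with $\pi(1)=0$. This is impossible. The claim, applied to $\pm w$, gives (2.1) and the lower bound on $D$.

Finally, we have the identity

$$D(x,z)+D(2y-x,z)=D(x,y)+D(2y-x,y)+2D(y,z).$$

With (2.1), it gives the second inequality of (2.2). Taking $z=x$ gives $D(x,y)\le D(2y-x,x)$, and (2.1) then gives the first. □

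Next we introduce coordinates suited to the sections $S(x,\delta)=\{x':D(x',x)\le\delta\}$.

A *frame* is an affine map $T$ of $R^n$ whose matrix, acting on columns $(1,u)$, is lower triangular with positive diagonal. It is a *lattice frame* if $T=\Delta U$, where $\Delta$ is diagonal with integer powers of two as entries and $U$ is an integer unitriangular matrix. It is *$b$-adapted at height $\delta$* if $T(B)\subset W$ and

$$\delta/b\le D(Tw,T0)\le b\delta\qquad\text{for all }|w|=1.$$

By convexity and (2.1), such a frame satisfies

$$|w|\delta/b\le D(Tw,T0)\le Cb|w|^k\delta\qquad(|w|\ge1).\tag{2.3}$$

In case (An), its linear part has norm $O(\delta^{1/k})$. In that case all heights will be at most a small number $\delta_0$, and all points in one argument will lie within $O(\delta_0^{1/k})$ of a single point of $Q$. We take $\delta_0$ so small that they lie in $W$ and Lemma 2.2 applies to them.

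**Lemma 2.3.** *There are constants $a,R,C_1\ge1$ with the following properties.*

(a) *For each $x$ and $\delta$, some lattice frame $T$ is $a$-adapted at height $\delta$ and has $S(x,\delta/a)\subset T(B)$.*

(b) *If $T$ is $2a$-adapted at height $\delta$, $u\in B$ and $y\notin T(RB)$, then $D(Tu,y)\ge\delta$.*

(c) *Let $T,T'$ be $2a$-adapted at heights $\delta\ge\delta'$, and let $T(RB)$ meet $T'(RB)$. Then $\sigma=T^{-1}T':u\mapsto v+Vu$ has $|v|\le C_1$ and $\|V\|_\infty\le C_1(\delta'/\delta)^{1/k}$. The entries of $\sigma^{-1}$ are at most $C_1\delta/\delta'$ in absolute value.*

**Proof.** (a) By John's theorem, the symmetric body $(S(x,\delta)-x)\cap(x-S(x,\delta))$ lies between an ellipsoid and $\sqrt n$ times that ellipsoid. Write the ellipsoid as the image of the Euclidean unit ball under a lower triangular matrix $A$ with positive diagonal. By (2.1), the frame $M:u\mapsto x+Au$ is $C$-adapted at height $\delta$.

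Choose $\Delta$ so that $\Delta^{-1}M=U'\Theta$, with $U'$ real unitriangular and $\Theta$ diagonal with entries in $[1,2)$. Subtracting integer multiples of earlier rows from later rows gives an integer unitriangular $U$ such that the off-diagonal entries of $U^{-1}U'$ lie in $[-\frac12,\frac12]$. Put $T=\Delta U$. Then $T^{-1}M$ and its inverse are bounded, and $|T^{-1}x|\le\frac12$.

Let $|w|=1$. By (2.2), and (2.3) for $M$, we have $D(Tw,T0)\le C\delta$ and $D(T0,x)\le C\delta$. For large $t$ we also have $D(T(tw),x)\ge t\delta/C$. So (2.2) gives $D(T(tw),T0)\ge\delta$ for a large constant $t$, and (2.1) gives $D(Tw,T0)\ge\delta/C$.

If $x'\notin T(B)$, then $|M^{-1}x'|\ge1/C$, and so $D(x',x)\ge\delta/C$. Take $a$ larger than all these constants.

(b) By (2.2) and (2.3), $R\delta/(2a)\le D(y,T0)\le C(D(Tu,y)+2a\delta)$. Take $R$ large.

(c) The common point gives $D(T'0,T0)\le C\delta$. Put $t=(\delta/\delta')^{1/k}$. For $w\in B$, (2.2) and (2.3) give $D(T'(tw),T0)\le C\delta$ and $D(Tw,T'0)\le C\delta$. The lower bound in (2.3) now gives $|\sigma(tw)|\le C$ and $|\sigma^{-1}w|\le C\delta/\delta'$. □

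We also need kernels that compare a number depending on $x$ with a number depending on $y$.

A *ladder* is a finite-valued kernel $w\sum_{i\in Z}2^{i/2}M_i$, where $w\ge0$ is a constant and each $M_i$ has values in $\{0,\dots,6\}$ and nonnegative rank at most $16^7$. If a ladder is bounded by $H$, its terms with $w2^{i/2}>H$ vanish. Dropping the terms with $w2^{i/2}<\epsilon$ shows the following.

($*$) For $0<\epsilon\le H/2$, a ladder bounded by $H$ is within $21\epsilon$ of a kernel of nonnegative rank $O(\log(H/\epsilon))$.

Write $E\preceq E'$ *at cost $r$* if $E'-E$ is a sum of at most $r$ ladders and kernels of nonnegative rank one. Such relations can be added, chained, and assembled over a partition into rectangles. In each case the costs add.

Let $\chi(\xi,\zeta)=1$ if $\lfloor16\xi\rfloor$ and $\lfloor16\zeta\rfloor$ are at cyclic distance at least $3$ modulo $16$, and let $\chi(\xi,\zeta)=0$ otherwise. Denoting the distance to $Z$ by $\langle\cdot\rangle$, we have

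$$\langle\xi-\zeta\rangle\ge\tfrac3{16}\ \Longrightarrow\ \chi(\xi,\zeta)=1\ \Longrightarrow\ \langle\xi-\zeta\rangle>\tfrac18.\tag{2.4}$$

For a pair of functions $t=(\xi(x),\zeta(y))$, put

$$\chi_i(t)=\chi(2^i\xi,2^i\zeta),\qquad\varphi(t)=\sum_{i\in Z}2^{-i}\chi_i(t),\qquad\psi(t)=\sum_{i\in Z}2^{i/2}\chi_i(t).$$

We use $\psi$ only when $\xi-\zeta$ is a dyadic rational, so that the series converges. Both $\varphi(t)$ and $\psi(t)$ are ladders. Linear combinations of pairs are formed componentwise.

**Lemma 2.4.** (a) *We have $2|\xi-\zeta|\le\varphi(t)\le16|\xi-\zeta|$. If $\xi-\zeta$ is an integer not divisible by $2^s$, then $\psi(t)\ge2^{-s/2}$.*

(b) *If $t=\sum_{l=1}^r\pm2^{s_l}t_l$ with integers $s_l$, then at cost $O(r)$*

$$\varphi(t)\preceq7\sum_l l^62^{s_l}\varphi(t_l),\qquad\psi(t)\preceq7\sum_l l^62^{-s_l/2}\psi(t_l).$$

(c) *Let $t=\sum_\alpha c_\alpha t_\alpha$ be a sum over $\nu$ multi-indices in $n$ variables. Suppose that each constant $|c_\alpha|$ is a sum of at most $r$ distinct powers of two. Then at cost $O(\nu r)$*

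$$\varphi(t)\preceq C_n\sum_\alpha2^{|\alpha|}|c_\alpha|\varphi(t_\alpha).$$

**Proof.** (a) By (2.4), $\chi_i=0$ when $2^i|\xi-\zeta|\le\frac18$, and $\chi_i=1$ when $2^i|\xi-\zeta|\in[\frac14,\frac12)$. If $\xi-\zeta$ is $2^{s'}$ times an odd integer, then $\chi_{-s'-1}=1$.

(b) First let $t=\pm t'\pm t''$. If $\chi_i(t)=1$, then one of the pairs $t',t''$ has $\langle2^i(\xi-\zeta)\rangle>\frac1{16}$. After at most two doublings this distance is at least $\frac3{16}$. Hence

$$M_i=\sum_{s=0}^2\big(\chi_{i+s}(t')+\chi_{i+s}(t'')\big)-\chi_i(t)$$

has values in $\{0,\dots,6\}$. It depends on $x$ only through seven residues modulo $16$, so its nonnegative rank is at most $16^7$. Summing with weights $2^{-i}$ or $2^{i/2}$ gives $\varphi(t)\preceq7\varphi(t')+7\varphi(t'')$ and the same relation for $\psi$, at bounded cost.

For $r$ terms, add those with $2^s\le l<2^{s+1}$ along a balanced binary tree, and attach this tree at depth $s+1$ of a chain. Use zero terms where needed. Term $l$ has depth at most $2\log l+1$, and $7^{2\log l+1}\le7l^6$. It remains to note that $\varphi(2^st)=2^s\varphi(t)$ and $\psi(2^st)=2^{-s/2}\psi(t)$.

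(c) Apply (b) to the binary expansion of $c_\alpha$, in decreasing order. Since $\sum l^62^{-l}<\infty$, this gives $\varphi(c_\alpha t_\alpha)\preceq C|c_\alpha|\varphi(t_\alpha)$. Now apply (b) to the sum over $\alpha$, ordered by degree. The position of $\alpha$ is at most $(|\alpha|+1)^n$, and $7(|\alpha|+1)^{6n}=O(2^{|\alpha|})$. □

The following lemma is the main step.

**Lemma 2.5.** *There is a constant $K\ge2$ with the following property. Let $T_0$ be a lattice frame that is $a$-adapted at height $\delta_0$, and let $X=T_0(B)$. In case* (An), *suppose that $X$ meets $Q$ and that $\delta_0$ is a sufficiently small constant. Then for each $J\ge1$, the kernel $D$ on $X\times X$ is within $O(\delta_0K^{-J})$ of a kernel of nonnegative rank $O(J^2)$ in case* (P), *and $O(J^{2n+3})$ in case* (An).

**Proof.** Put $\delta_j=\delta_0K^{-j}$ for $j\ge0$.

*Step 1: the frames of $x$.* For $x\in X$ and $1\le j\le J$, choose a lattice frame $T_j=\Delta_jU_j$ that is $a$-adapted at height $\delta_j$ and has $u_j:=T_j^{-1}x\in B$. Put $u_0=T_0^{-1}x$ and $\sigma_j=T_j^{-1}T_{j+1}$, so that $u_j=\sigma_ju_{j+1}$.

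By Lemma 2.3(c), $\sigma_j:u\mapsto v+Vu$ has $|v|\le C_1$ and $\|V\|_\infty\le\theta:=C_1K^{-1/k}$. Let $\omega=2C_1+2$, and take $K$ so large that $\omega\theta\le1$. Two more lower bounds on $K$ are imposed in Case 1 below.

The diagonal of $\sigma_j$ is $\Theta_j=\Delta_j^{-1}\Delta_{j+1}$. Its entries are powers of two in $[\theta_*,1]$, where $\theta_*\ge1/(2C_1K)$ is a fixed power of two. Moreover,

$$\sigma_j=U_j^{-1}\Theta_jU_{j+1},\qquad U_{j+1}=\Theta_j^{-1}U_j\sigma_j.\tag{2.5}$$

So the entries of $\sigma_j$ are bounded multiples of $\theta_*$, and $\sigma_j$ takes boundedly many values.

*Step 2: the frames of $y$.* For $y\in X$, let $\mathcal B_j(y)$ be the set of lattice frames $T$ that are $2a$-adapted at height $\delta_j$ and have $y\in T(RB)$. Note that $T_j\in\mathcal B_j(x)$.

Fix a power of two $q>C_1+1$. The *colour* of a lattice frame $\Delta U$ consists of $U$ and the exponents of $\Delta$, all taken modulo $q$.

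Distinct members of $\mathcal B_j(y)$ have distinct colours. Indeed, let $\Delta U$ and $\Delta'U'$ be members with the same colour. By Lemma 2.3(c), their exponents differ by at most $\log C_1$, so $\Delta=\Delta'$. Then $U^{-1}U'$ is congruent to $I$ modulo $q$ and has entries bounded by $C_1$, so it equals $I$.

Let $\tilde T_j=\tilde\Delta_j\tilde U_j$ be the member of $\mathcal B_j(y)$ with the colour of $T_j$, if there is one. It need not equal $T_j$, but it depends on $x$ only through a colour. We have $\tilde T_0=T_0$.

*Step 3: Taylor coefficients.* In case (P) let $F=h$. In case (An), let $F$ be the Taylor polynomial of $h$ at $T_0(0)$, of a degree $d=O(J)$ so large that

$$|D_F-D|\le\kappa\delta_J\tag{2.6}$$

at all points used. Here $\kappa$ is a small constant chosen in Case 2 below. This is possible for small $\delta_0$, because the Taylor series converges geometrically on a complex polydisc of fixed radius. Let $\nu\le(d+1)^n$ be the number of monomials of degree at most $d$.

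For a frame $T$, write

$$P_T(u)=D_F(Tu,T0)=\sum_{2\le|\alpha|\le d}P_{T,\alpha}u^\alpha.$$

This is $F\circ T$ with its affine part removed. Hence, if $c_{\beta\alpha}$ is the coefficient of $u^\beta$ in $(v+Vu)^\alpha$,

$$P_{T\sigma_j,\beta}=\sum_\alpha c_{\beta\alpha}P_{T,\alpha}\qquad(|\beta|\ge2).\tag{2.7}$$

Each $c_{\beta\alpha}$ is a dyadic rational with $O(d)$ binary digits. Since $\sum_\beta\theta^{-|\beta|}|c_{\beta\alpha}|\le(C_1+1)^{|\alpha|}$, we have

$$\sum_{|\beta|\ge2}\omega^{|\beta|}|c_{\beta\alpha}|\le(\omega\theta)^2(\omega/2)^{|\alpha|}.\tag{2.8}$$

We also have

$$|P_{T,\alpha}|\le C\delta_j(2\omega)^{-|\alpha|}\qquad(T\in\mathcal B_j(y),\ j\le J).\tag{2.9}$$

To see this, note that $|P_T|\le C\delta_j$ on $B$. In case (P), (2.9) follows by equivalence of norms. In case (An), Cauchy's estimate gives $|P_{T,\alpha}|\le C(C\delta_j^{1/k})^{|\alpha|}$, uniformly in $d$. For small $\delta_0$ this proves (2.9) when $|\alpha|>k$. The terms of degree at most $k$ then have a sum bounded by $C\delta_j$ on $B$, and equivalence of norms applies to them.

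*Step 4: a potential.* When $\tilde T_j$ exists, define

$$E_j=D_F(\tilde T_ju_j,y),$$

$$\Phi_j=\sum_\alpha\omega^{|\alpha|}\varphi\big(P_{T_j,\alpha},P_{\tilde T_j,\alpha}\big)+\delta_j\sum_{i,l}\psi\big((U_j)_{il},(\tilde U_j)_{il}\big).$$

Consider a rectangle on which the colour of $T_j$ is fixed and $\tilde T_j$ exists. There, $\tilde T_j$ is a function of $y$, and the following statements hold.

(i) We have $E_j=\sum_{|\alpha|\le d}b_\alpha(y)u_j^\alpha$ with $\sum(1+|\alpha|)|b_\alpha|\le C\delta_j$. For $|\alpha|\ge2$ this follows from (2.9). The affine part is bounded because $|D_F(\tilde T_ju,y)|\le C\delta_j$ for $u\in B$, by (2.2).

(ii) After terms that vanish identically are omitted, $\Phi_j$ is a series of indicators $\chi_i$ whose weights sum to at most $C\delta_j$. For each $c>0$, all but boundedly many of these weights sum to at most $c\delta_j$. Indeed, by (2.4) and (2.9), only the terms with $2^{-i}\le C\delta_j(2\omega)^{-|\alpha|}$ occur in $\varphi$. Only those with $i<0$ occur in $\psi$.

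We shall use the identity

$$\tau|b|+b\xi=b_+(\tau+\xi)+b_-(\tau-\xi),\tag{2.10}$$

where $b_\pm=\max(\pm b,0)$. It shows that the left side has nonnegative rank at most two when $b=b(y)$ and $|\xi(x)|\le\tau$. Apply (2.10) to the terms of $-E_j$, and replace each $\chi_i$ in (ii) by $1-\chi_i$. We obtain a constant $\Gamma$ such that, on the rectangle,

$$E_j+\Phi_j\preceq\Gamma\delta_j\quad\text{at cost }O(\nu).\tag{2.11}$$

Call step $j$ *regular* for $(x,y)$ if $\tilde T_j$ and $\tilde T_{j+1}$ exist and $\tilde T_{j+1}=\tilde T_j\sigma_j$. Let $\ell\ge1$ be an integer constant, chosen in Case 2 below. Call level $j$ *regular* if all steps $i$ with $\max(0,j-\ell)\le i<j$ are regular. Put

$$\Psi_j=\begin{cases}E_j+\Phi_j,&\text{if level }j\text{ is regular},\\ \Gamma\delta_{i+\ell+1},&\text{otherwise, where }i\text{ is the last irregular step before }j.\end{cases}$$

Then $\Psi_0=D_F$ and $|\Psi_J|\le C\delta_J$.

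*Step 5: we prove that $\Psi_{j+1}\preceq\Psi_j$ at cost $O(\nu^2d)$.* Partition the points $x$ according to the colours of $T_{j-\ell},\dots,T_{j+1}$ and the maps $\sigma_{j-\ell},\dots,\sigma_j$, omitting negative indices. On each part, the regularity of steps $j-\ell,\dots,j$ depends only on $y$. Partition the points $y$ accordingly. This gives boundedly many rectangles, each belonging to one of four cases.

**Case 1: level $j$ and step $j$ are regular.** Then level $j+1$ is regular. Since $\tilde T_{j+1}u_{j+1}=\tilde T_ju_j$, we have $E_{j+1}=E_j$.

The coefficients belonging to $T_j$ and to $\tilde T_j$ undergo the same linear map (2.7). By Lemma 2.4(c) and (2.8), the first sum in $\Phi_{j+1}$ is $\preceq C_n(\omega\theta)^2$ times the first sum in $\Phi_j$, at cost $O(\nu^2d)$. We require $K$ so large that $C_n(\omega\theta)^2\le1$.

The matrices $U_j$ and $\tilde U_j$ also undergo the same map, namely $U\mapsto\Theta_j^{-1}U\sigma_j$. Each new entry is a sum of $O(\log K)$ terms $\pm2^sU_{il}$ with $2^s\ge\theta_*$. By Lemma 2.4(b), the new sum of the $\psi$'s is $\preceq C(\log K)^7\sqrt K$ times the old one, where $C$ is independent of $K$. We require this factor to be at most $K=\delta_j/\delta_{j+1}$.

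Thus $\Phi_{j+1}\preceq\Phi_j$, as needed.

**Case 2: level $j$ is regular and step $j$ is not.** Here $\Psi_{j+1}=\Gamma\delta_{j+\ell+1}$. We first prove the pointwise bound

$$E_j+\Phi_j\ge4c\delta_j,\tag{2.12}$$

with $c>0$ independent of $\ell$. Always $E_j\ge-\kappa\delta_J$ and $\Phi_j\ge0$. Put $T'=\tilde T_j\sigma_j$.

If $\tilde U_j\not\equiv U_j$ modulo $q/\theta_*$, then $\Phi_j\ge\delta_j\sqrt{\theta_*/q}$ by Lemma 2.4(a).

Otherwise, (2.5) shows that $\Theta_j^{-1}\tilde U_j\sigma_j$ is an integer unitriangular matrix congruent to $U_{j+1}$ modulo $q$. So $T'$ is a lattice frame with the colour of $T_{j+1}$. Since step $j$ is irregular, $T'\notin\mathcal B_{j+1}(y)$. This can happen in two ways.

Suppose that $T'$ is not $2a$-adapted at height $\delta_{j+1}$. Since $T_{j+1}$ is $a$-adapted, some $w$ with $|w|=1$ has

$$|P_{T'}(w)-P_{T_{j+1}}(w)|\ge\delta_{j+1}/(2a)-2\kappa\delta_J.$$

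By (2.7) and (2.8), the left side is at most $\sum_\alpha\omega^{|\alpha|}|P_{\tilde T_j,\alpha}-P_{T_j,\alpha}|$. This is at most $\Phi_j$ by Lemma 2.4(a).

Suppose instead that $T'$ is $2a$-adapted at that height. Then $y\notin T'(RB)$, and Lemma 2.3(b) gives $E_j=D_F(T'u_{j+1},y)\ge\delta_{j+1}-\kappa\delta_J$.

A sufficiently small constant $\kappa$ now gives (2.12) in all three situations.

By (ii), write $\Phi_j=\Phi'+\Phi''$, where $\Phi'$ has boundedly many terms and $\Phi''\le c\delta_j$ is a sum of $O(\nu)$ ladders. Split the rectangle into boundedly many rectangles on which $\Phi'$ is constant and $u_j$ varies by at most a small constant $\tau$. Fix $x_0$ in the first factor of one of them. On that rectangle,

$$E_j+\Phi_j-2c\delta_j=\big[E_j(x_0,y)+\Phi'-3c\delta_j\big]+\big[E_j(x,y)-E_j(x_0,y)+c\delta_j\big]+\Phi''.$$

The first bracket is a nonnegative function of $y$, by (2.12). For the second, we have $|u_j(x)^\alpha-u_j(x_0)^\alpha|\le|\alpha|\tau$. So (i) and (2.10) show that it has nonnegative rank $O(\nu)$ when $\tau$ is small.

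Hence $2c\delta_j\preceq\Psi_j$ at cost $O(\nu)$. Neither $c$ nor $\Gamma$ depends on $\ell$, so we can fix $\ell$ with $\Gamma K^{-\ell-1}\le2c$. This settles the case.

**Case 3: levels $j$ and $j+1$ are irregular.** The index of the last irregular step does not decrease. So $\Psi_j-\Psi_{j+1}$ is a nonnegative constant on the rectangle.

**Case 4: level $j$ is irregular and level $j+1$ is regular.** The last irregular step is $j-\ell$, so $\Psi_j=\Gamma\delta_{j+1}$. Apply (2.11) at level $j+1$.

*Step 6: summation.* Adding over $j<J$ expresses $D_F-\Psi_J$ as a sum of $O(J\nu^2d)$ ladders and kernels of nonnegative rank one. All are nonnegative and their sum is $O(\delta_0)$, so each is $O(\delta_0)$. Apply ($*$) to each ladder with $\epsilon=\delta_J/(J\nu^2d)$. Each then contributes nonnegative rank $O(J)$.

With (2.6), this shows that $D$ is within $O(\delta_J)$ of a kernel of nonnegative rank $O(J^2\nu^2d)$. In case (P), $\nu$ and $d$ are constants. In case (An), $d=O(J)$ and $\nu=O(J^n)$. □

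We can now approximate a single function.

**Theorem 2.6.** *Let $Q\subset R^n$ be a compact box and let $0<\varepsilon\le\frac12$.*

(a) *If $h$ is a convex polynomial of degree at most $d$ and $\max_Qh-\min_Qh\le1$, then $h$ has an $\varepsilon$-model on $Q$ of size at most $C(n,d)\log^2(1/\varepsilon)$.*

(b) *Let $h$ be real analytic, and either convex on $R^n$ or strictly convex on an open convex neighbourhood of $Q$. Then $h$ has an $\varepsilon$-model on $Q$ of size at most $C(h,Q)\log^{2n+3}(1/\varepsilon)$.*

**Proof.** A convex analytic function on $R^n$ that is affine on a segment is affine on the whole line. It is then affine, with the same slope, on every parallel line [14, Theorem 8.8]. So it is a linear function plus $h_0\circ\pi$, where $\pi$ is a linear surjection and $h_0$ is strictly convex and analytic. If $h$ is a polynomial, so is $h_0$, with no larger degree. A model of $h_0$ on a set containing $\pi(Q)$ gives a model of $h$ on $Q$, and $D_h(x,y)=D_{h_0}(\pi x,\pi y)$. We may therefore argue with strictly convex functions.

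(a) If $z$ is the centre of $Q$ and $x\in Q$, then $D(x,z)\le h(x)+h(2z-x)-2h(z)\le2$. Lemma 2.3(a), with $\delta_0=2a$, gives a frame $T_0$ whose image $T_0(B)$ contains all these points. Lemmas 2.5 and 2.1 give a model of size $O(J^2)$ and error $O(J^2K^{-J})$. Take $J=O(\log(1/\varepsilon))$ and restrict to $Q$.

(b) Fix a small $\delta_0$. By Lemma 2.3(a) and compactness, finitely many sets $T_0(B)$ cover $Q$. As in (a), each carries an $\varepsilon$-model of the required size. Restrict these models to $x\in Q$ and $t\le\max_Qh+1$.

By Balas's theorem [2], the convex hull of finitely many nonempty bounded lifted polyhedra of sizes $N_l$ is a lifted polyhedron of size at most $\sum(N_l+1)$. Add the upward vertical ray to the convex hull of our pieces. The result lies in the epigraph by convexity, and it contains $(x,h(x)+\varepsilon)$ for every $x\in Q$. □

**Corollary 2.7.** *A convex body in $R^{n+1}$ with real analytic boundary is within Hausdorff distance $\varepsilon$ of a lifted polyhedron of size $O(\log^{2n+3}(1/\varepsilon))$. The constant depends on the body.*

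**Proof.** The boundary contains no segment, since a segment would continue analytically to a whole line. So it is covered by finitely many graphs of strictly convex analytic functions over small boxes. Apply Theorem 2.6(b) to each, and cut each model off at a height that keeps it inside the body. The convex hull of the pieces lies in the body and comes within $\varepsilon$ of every boundary point, hence of every point. Its size is bounded by [2]. □

We now return to the multiobjective program.

**Theorem 2.8.** *Under* ($A_1$)–($A_3$), *for every $0<\varepsilon\le\frac12$, program* (1.1) *has a linear $\varepsilon$-approximation of size at most $C\log^{2n+3}(1/\varepsilon)$. If all $f_i$ and $g_i$ are polynomials, it has one of size at most $C\log^2(1/\varepsilon)$. The constant $C$ depends only on the program.*

**Proof.** By ($A_3$), there is a $\rho>0$ such that $(x-\eta)^T\nabla f_i(x)\ge1$ for all $i$ and all $x\in\Omega$ with $|x-\eta|=\rho$. For these points and $t\ge1$, convexity gives

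$$f_i(\eta+t(x-\eta))\ge f_i(x)+t-1.$$

Hence some box $Q$ contains $\eta$ and $x^0$ and has $f(x)>f(\eta)$ for all $x\in\Omega\setminus Q$. In particular, $Q$ contains all weakly efficient points. It suffices to check Definition 1.1(b) for $x\in\Omega\cap Q$.

Take $\varepsilon'$-models of all $f_i$ and $g_i$ on $Q$ from Theorem 2.6. Let $\Pi$ require $(x,y_i)$ to lie in the model of $f_i$, and $(x,0)$ to lie in the model of $g_i$, for every $i$. Then Definition 1.1(a) holds.

Choose $\gamma>0$ with $g(x^0)\le-\gamma e$, and let $\varepsilon'\le\gamma$. For $x\in\Omega\cap Q$, put $x'=x+(\varepsilon'/\gamma)(x^0-x)$. By convexity,

$$g(x')\le-\varepsilon'e,\qquad f(x')\le f(x)+C\varepsilon'e,\qquad|x'-x|\le C\varepsilon'.$$

So $(x',f(x')+\varepsilon'e)$ extends to a point of $\Pi$. Take $\varepsilon'$ to be a small constant multiple of $\varepsilon$. □

Finally, we show how far these bounds can be improved.

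**Theorem 2.9.** *For each $n\ge1$ there are unconstrained convex programs in $n$ variables, with $n+1$ objectives satisfying* ($A_3$), *whose linear $\varepsilon$-approximations have, for some $c>0$ and all small $\varepsilon$, size at least:*

(a) *$c\log(1/\varepsilon)$, with quadratic objectives;*

(b) *$c\log^{n/2}(1/\varepsilon)$, with real analytic objectives;*

(c) *$2^{c\sqrt{\log(1/\varepsilon)}}$, with $C^\infty$ objectives.*

**Proof.** Let $Q=[-\pi,\pi]^n$. Given a convex function $h$, scale it so that $\|\nabla h\|_1\le1/n$ on $Q$. Put

$$f(x)=h(x)e+Ax,\qquad Ax=\Big(x_1,\dots,x_n,-\sum x_i\Big)^T.$$

Given a linear $\varepsilon$-approximation of size $N$, consider the pairs $(x,t)$ with $x\in Q$ and $te+Ax\ge y$ for some $(x',y,z)\in\Pi$. They include all pairs with $t\ge h(x)+\varepsilon$. Each of them satisfies

$$t\ge h(x')+\max_i\,(A(x'-x))_i\ge h(x')+|x'-x|/n\ge h(x).$$

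So they form an $\varepsilon$-model of $h$ of size $N+O(n)$. It therefore suffices to bound the size of models. The functions $h$ below have $\nabla h(x)=2x+O(1)$ before scaling, so ($A_3$) holds.

(a) Take $h=\|x\|_2^2$ and argue as in [3]. A polyhedron with $N$ inequalities has at most $2^N$ faces. So along a coordinate axis, the lower boundary of a model of size $N$ has at most $2^N$ affine pieces. Each has length $O(\sqrt\varepsilon)$.

(b), (c) Let

$$h(x)=\|x\|_2^2+\sum_{\mu\in Z_{>0}^n}\rho_\mu w_\mu\cos(\mu^Tx),$$

where the $\rho_\mu$ are independent and uniform on $[-1,1]$. Take $w_\mu=c_02^{-\|\mu\|_1}$ for (b) and $w_\mu=c_02^{-\log^2\|\mu\|_1}$ for (c). For small $c_0$, every such $h$ is convex and has the stated regularity. Its values and gradient on $Q$ are uniformly bounded.

Suppose that $h$ has an $\varepsilon$-model of size $N$, and put $s=N+n+3$. The inequality $t\ge h(y)+\nabla h(y)^T(x-y)$ is valid on the model. Apply Farkas' lemma to it, and evaluate at a lift of $(x,h(x)+\varepsilon)$. This gives $D+\varepsilon=\xi(x)^T\zeta(y)$ with $N+1$ nonnegative terms. We may normalize so that $0\le\xi_i\le1$ and $0\le\zeta_i\le C$.

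In the system of Lemma 2.1, add the constraint $z\le e$. Round the coefficients of the $L_{y_l}$, other than that of $t$, to a grid of mesh $\varepsilon/(Cs)$, and raise the tolerance to $2\varepsilon$. The least feasible $t$ at $x$ is then within $6s\varepsilon$ of $h(x)$. Thus $h$ is uniformly within $6s\varepsilon$ of a member of a fixed list of at most $(Cs/\varepsilon)^{s^2}$ functions.

Let $M$ be the number of $\mu$ with $w_\mu\ge12\varepsilon^{1/4}$, and take $s=\lfloor\sqrt M/5\rfloor$. For small $\varepsilon$ we have $s\le\varepsilon^{-1/2}$. Being within $6\sqrt\varepsilon$ of a given function confines each Fourier coefficient $\rho_\mu w_\mu$ to an interval of length $24\sqrt\varepsilon$. This has probability at most $\varepsilon^{M/4}$.

Hence, for small $\varepsilon$, a model of size at most $s-n-3$ exists only on an event of probability at most $(C/\varepsilon)^{2s^2}\varepsilon^{M/4}\le\varepsilon$. By the Borel–Cantelli lemma along $\varepsilon=2^{-j}$, almost every $h$ needs size at least $c\sqrt M$ for all small $\varepsilon$. In (b), $M$ has order $\log^n(1/\varepsilon)$. In (c), $\log M$ has order $\sqrt{\log(1/\varepsilon)}$. □

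We do not know whether $O(\log(1/\varepsilon))$ inequalities suffice for every convex polynomial.

## References

[1] P. Armand, Finding all maximal efficient faces in multiobjective linear programming, Math. Program. 61 (1993), 357-375.

[2] E. Balas, Disjunctive programming: properties of the convex hull of feasible points, Discrete Appl. Math. 89 (1998), 3-44.

[3] A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, Math. Oper. Res. 26 (2001), 193-205.

[4] J. Bruna, A. Nagel and S. Wainger, Convex hypersurfaces and Fourier transforms, Ann. of Math. 127 (1988), 333-365.

[5] S. Chang, M. Su and J. Wang, Finding a minimal efficient solution of a convex multiobjective program via a CHIP method, J. Pure Appl. Math.: Adv. Appl. 4(2) (2010), 221-227.

[6] R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, J. Approx. Theory 10 (1974), 227-236.

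[7] J. G. Ecker, N. S. Hegner and I. A. Kouada, Generating all maximal efficient faces for multiple-objective linear programs, J. Optim. Theory Appl. 30 (1980), 353-381.

[8] S. Fiorini, T. Rothvoß and H. R. Tiwary, Extended formulations for polygons, Discrete Comput. Geom. 48 (2012), 658-668.

[9] C. E. Gutiérrez and Q. Huang, Geometric properties of the sections of solutions to the Monge–Ampère equation, Trans. Amer. Math. Soc. 352 (2000), 4381-4396.

[10] J. W. Helton and J. Nie, Semidefinite representation of convex sets, Math. Program. 122 (2010), 21-64.

[11] P. Hrubeš, On ε-sensitive monotone computations, Comput. Complexity 29 (2020), Article 6.

[12] Z. H. Lin, D. L. Zhu and Z. P. Sheng, Finding a minimal efficient solution of a convex multiobjective program, J. Optim. Theory Appl. 118 (2003), 587-600.

[13] A. Löhne, B. Rudloff and F. Ulus, Primal and dual approximation algorithms for convex vector optimization problems, J. Global Optim. 60 (2014), 713-736.

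[14] R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

[15] T. Rothvoß, Some 0/1 polytopes need exponential size extended formulations, Math. Program. 142 (2013), 255-268.

[16] C. Scheiderer, Second-order cone representation for convex sets in the plane, SIAM J. Appl. Algebra Geom. 5 (2021), 114-139.

[17] C. Scheiderer, Smooth hyperbolicity cones are second-order cone representable, arXiv:2509.17121 (2025).

[18] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, J. Comput. System Sci. 43 (1991), 441-466.

[19] Q. Ye and W. Xie, Second-order conic and polyhedral approximations of the exponential cone: application to mixed-integer exponential conic programs, arXiv:2106.09123 (2021).
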